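# Optimal a priori estimates for deep compositions of diffeomorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual networks for shape reparametrization are long compositions of maps $\mathrm{id}+f_\ell$. Celledoni, Glöckner, Riseth and Schmeding bounded the $C^k$-distance of such a composition from the identity, assuming that $S=\sum_\ell\|f_\ell\|_{C^k}\le1$. We remove this assumption and find the best domain-independent bound for every $k$, every depth and all sizes of the layers. Its supremum over the depth is $\sum_{n\ge1}n^{k-1}(1-e^{-S})^n$. We also prove an estimate which is linear in $S$ and has only Lipschitz constants in its exponent. The growth in $k$ of its best constant is determined for compactly supported layers and on the unit interval. Finally, we obtain a Bernstein inequality with the optimal exponential rate for trigonometric networks.

## 1 Introduction

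Distances between unparametrized curves or surfaces are computed by optimizing over a group of diffeomorphisms. In [4], the unknown diffeomorphism of a compact convex set $\Omega$ is represented by a residual network
$$\varphi=(\mathrm{id}+f_L)\circ\cdots\circ(\mathrm{id}+f_1).$$
The regularity of $\varphi$ is controlled, independently of the depth $L$, by the main estimate of that paper [4, Proposition 4.1]:
$$\|\varphi-\mathrm{id}\|_{C^k}\le M_k\,e^{kS}S\qquad\text{if }S:=\sum_\ell\|f_\ell\|_{C^k}\le1.\tag{1.1}$$
Here $M_k=1,1,4,26,236,\dots$ are the numbers from Schröder's fourth problem. Optimality is left open in [4]. The hypothesis is also restrictive: a layer with $f(x)=w\sin(M\pi x)/(M\pi)$ satisfies it only if $|w|\le(M\pi)^{1-k}$.

This article improves (1.1) in three ways. Put $A=\sum_\ell\operatorname{Lip}(f_\ell)$.

1. For all $S$, the right-hand side can be replaced by $\sum_{n\geq1} n^{k-1}(1-e^{-S})^n$. No smaller function of $S$ works for all domains (Theorem 3.1).
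2. On a fixed domain, $\|\varphi-\mathrm{id}\|_{C^k}\le Ce^{kA}S$, and the exponent $kA$ is optimal for $k\ge2$. In two cases we find the asymptotics of the $k$th root of the best constant (Theorem 4.1).
3. For the sine networks of width $M$ used in [4], the $k$th derivative of $\varphi-\mathrm{id}$ is at most $5\,k!\,(M\pi)^{k-1}(\log\coth\frac A2)^{-k}$. As $k\to\infty$, this is sharp up to a factor $O(k)$ (Theorem 5.1).

### 1.1 Related work

Later papers study the generation of diffeomorphism groups of domains with boundary [8, 9] and the time which flows need to approximate a given map [5]. We know of no published improvement of (1.1).

Our tools are classical. Comparison with a scalar power series is Cauchy's method of majorants [11]. Complex extensions of vector fields have been used for neural ODEs in [10]. Composition estimates which are linear in the highest norm appear in [12, Appendix A]. For flows on the torus, such estimates are known with an unspecified constant in the exponent [3, Appendix D]. The upper bound in Theorem 4.1(a) adapts that interpolation argument. The contribution of this article lies in the optimal constants and growth rates, and in the compositions which attain them.

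### 1.2 Structure of the article

Section 2 collects notation and comparison results. Section 3 contains the optimal form of (1.1), Section 4 the linear estimates, and Section 5 the trigonometric networks. Section 6 discusses what remains open. One longer proof is deferred to Appendix A.

## 2 Background and comparison with scalar flows

### 2.1 Layers and norms

Fix a norm on $\mathbb R^d$ and a compact convex set $\Omega$ with non-empty interior. Let $[f]_j$ be the supremum of the operator norm of the $j$-linear map $f^{(j)}(x)$. Then $\|f\|_{C^k}=\max_{0\le j\le k}[f]_j$ and $\operatorname{Lip}(f)=[f]_1$.

A *layer* is a smooth map $\mathrm{id}+f\colon\Omega\to\Omega$. Identity layers are omitted. The group of diffeomorphisms fixing $\partial\Omega$ pointwise is $\mathrm{Diff}_\partial(\Omega)$. It contains $\mathrm{id}+f$ whenever $f|_{\partial\Omega}=0$ and $\operatorname{Lip}(f)<1$ [4, Lemma 3.1]. We write
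$$\varphi_0=\mathrm{id},\quad\varphi_\ell=(\mathrm{id}+f_\ell)\circ\varphi_{\ell-1},\quad\varphi=\varphi_L,\quad a_\ell=[f_\ell]_1,\quad s_\ell=\|f_\ell\|_{C^k},\quad S=\sum_\ell s_\ell.$$
Throughout, $\chi\colon\mathbb R^d\to[0,1]$ is smooth, compactly supported and equal to $1$ near $0$.

### 2.2 Majorants

For power series, $P\ll Q$ means that each coefficient of $P$ is at most the corresponding one of $Q$. Among series with non-negative coefficients and no constant term, composition preserves this order.

**Lemma 2.1.** *Let $p_\ell$ be series without constant term such that $\sum_{j=1}^k[f_\ell]_jx^j/j!\ll p_\ell$. Put $Q_0=x$ and $Q_\ell=Q_{\ell-1}+p_\ell\circ Q_{\ell-1}$. Then $[\varphi_\ell-\mathrm{id}]_j\le(Q_\ell-x)^{(j)}(0)$ for $1\le j\le k$.*

*Proof.* The claim for $\ell-1$ implies $[\varphi_{\ell-1}]_j\le Q_{\ell-1}^{(j)}(0)$. Faà di Bruno's formula, a sum over the partitions $\mathcal P$ of $\{1,\dots,j\}$, gives
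$$[f_\ell\circ\varphi_{\ell-1}]_j\le\sum_{\mathcal P}[f_\ell]_{|\mathcal P|}\prod_{I\in\mathcal P}[\varphi_{\ell-1}]_{|I|}.\tag{2.1}$$
By the same formula, this is at most $(p_\ell\circ Q_{\ell-1})^{(j)}(0)$. Now use $\varphi_\ell=\varphi_{\ell-1}+f_\ell\circ\varphi_{\ell-1}$. ∎

Let $p$ be a non-linear entire function with non-negative coefficients, $p(0)=0$ and $p'(0)>0$. Let $\Phi_t(x)=\sum_kq_k(t)x^k$ be the local flow of $\dot x=p(x)$. For $t>0$, define $\sigma_p(t)>0$ by
$$\int_{\sigma_p(t)}^\infty\frac{dx}{p(x)}=t.$$
Then $\Phi_t$ is real analytic on $[0,\sigma_p(t))$ and tends to infinity at the right endpoint.

**Lemma 2.2.**

(a) *Suppose $t_\ell\ge0$, $\sum t_\ell\le t$, $0\le x_0<\sigma_p(t)$ and $0\le x_\ell\le x_{\ell-1}+t_\ell\,p(x_{\ell-1})$. Then*
$$x_n\le x_0+\sum_{\ell\le n}t_\ell\,p(x_{\ell-1})\le\Phi_t(x_0).$$

(b) *The $L$-fold iterates of $x+\frac tLp$ converge coefficientwise to $\Phi_t$. The $q_k(t)$ are non-negative and increase with the coefficients of $p$, and $x+tp\ll\Phi_t$.*

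(c) *If $p''(0)>0$, then $q_k(t)^{1/k}\to1/\sigma_p(t)$.*

*Proof.* Since $p$ is increasing, $x+sp(x)\le\Phi_s(x)$. This gives (a) by induction.

Euler's method converges uniformly on a small complex disc, and hence coefficientwise. The other claims in (b) hold for the iterates and pass to the limit.

By (a) and (b), $q_k(t)x^k\le\Phi_t(x)$ for $0\le x<\sigma_p(t)$. Together with the blow-up at $\sigma_p(t)$, this gives $\limsup q_k(t)^{1/k}=1/\sigma_p(t)$. Let $\gamma=p''(0)/2$ and $0<s<t$. Comparison with the flow $x/(1-\gamma sx)$ of $\gamma x^2$ shows that $q_n(s)\ge(\gamma s)^{n-1}$. Fix $j$ and write $k=nj+i$ with $0\le i<j$. From $\Phi_t=\Phi_s\circ\Phi_{t-s}$ and $q_1\ge1$ we get $q_k(t)\ge q_{n+i}(s)\,q_j(t-s)^n$. Hence
$$\liminf_k q_k(t)^{1/k}\ge\big(\gamma s\,q_j(t-s)\big)^{1/j}.$$
Take the upper limit in $j$, and then let $s\to0$. ∎

### 2.3 The flows of $\sinh$ and $\sin$

Put $\rho=\rho(A)=\log\coth(A/2)=\sigma_{\sinh}(A)$. The flow $h_A$ of $\sinh$ satisfies $\tanh(h_A(y)/2)=e^A\tanh(y/2)$. For $0\le y<\rho$ this gives
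$$h_A(y)-y=\log\frac{1-e^{-\rho-y}}{1-e^{-\rho+y}}\le\log\frac{\rho+y}{\rho-y},\tag{2.2}$$
because $(1-e^{-t})/t$ is decreasing. Substituting $y=ix$ in the equality shows that the flow of $\sin$ is
$$\Theta_A(x)=x+2\sum_{n\ge1}e^{-n\rho}\,\frac{\sin nx}n.$$
By Poisson summation,
$$\sum_{n\ge1}n^{k-1}e^{-nw}=(k-1)!\sum_{m\in\mathbb Z}(w+2\pi im)^{-k}\qquad(k\ge2,\ \operatorname{Re}w>0).\tag{2.3}$$
Take $w=\rho-ix$, where $x\in[0,2\pi\rho/k]$ satisfies $i^ke^{ikx/\rho}=i$. The term $m=0$ is $\rho^{-k}e^{ikx/\rho}(1+O(1/k))$, and the sum of the other terms is exponentially smaller. Therefore
$$\max_{[0,\pi]}|\Theta_A^{(k)}|\ge(2-o(1))\,(k-1)!\,\rho^{-k}\qquad(k\to\infty).\tag{2.4}$$

Two more facts will be used for the Euclidean norm. First, by Banach's theorem [1], the norm of a symmetric multilinear map is its supremum on the tuples $(v,\dots,v)$ with $\|v\|=1$. Second, if $[g]_j\le a$ on $\mathbb R^d$ for all $j\ge1$, then $g$ is entire, and Taylor expansion at $x$ gives
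$$\|\operatorname{Im}g(x+iy)\|\le a\sinh\|y\|,\qquad\|\operatorname{Re}g(x+iy)-g(x)\|\le a(\cosh\|y\|-1).\tag{2.5}$$

## 3 The optimal estimate for multiple compositions

For $k\ge1$ and $s_1,\dots,s_L>0$, let
$$Q=\big(x+s_L(e^x-1)\big)\circ\cdots\circ\big(x+s_1(e^x-1)\big),$$
and define
$$E_k(s_1,\dots,s_L)=(Q-x)^{(k)}(0),\qquad B_k(S)=\sum_{n\ge1}n^{k-1}(1-e^{-S})^n.$$

**Theorem 3.1.** *Let $k,L\ge1$.*

(a) *For arbitrary layers,*
$$\|\varphi-\mathrm{id}\|_{C^k}\le E_k(s_1,\dots,s_L)\le B_k(S)\le(k-1)!\,e^{kS}(1-e^{-S}).$$

(b) *Suppose that $\partial\Omega$ is a smooth hypersurface near at least one of its points, as for a cube or a ball. Then $E_k(s_1,\dots,s_L)$ is the supremum of $\|\varphi-\mathrm{id}\|_{C^k}$ over all $R>0$ and all layers in $\mathrm{Diff}_\partial(R\Omega)$ with $\|f_\ell\|_{C^k}=s_\ell$.*

(c) *$E_k(S/L,\dots,S/L)\to B_k(S)$ as $L\to\infty$.*

Estimate (1.1) is stated for every norm, and dilating $\Omega$ amounts to multiplying the norm by a constant. In that generality, Theorem 3.1 is therefore optimal already on $[0,1]^d$, for each $d$.

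The function $B_k$ is a polynomial in $e^S-1$ with non-negative coefficients and no constant term, by (3.1) below. Thus $B_k(S)/S$ increases, and the best constant in $\|\varphi-\mathrm{id}\|_{C^k}\le CS$ for $S\le1$ is $B_k(1)$. The table compares it with the constant of [4], in rounded values.

| $k$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| $M_ke^k$ | 2.72 | 7.39 | 80.3 | 1420 | 35026 | $6.2\cdot10^{12}$ |
| $B_k(1)$ | 1.72 | 4.67 | 20.7 | 136 | 1182 | $8.8\cdot10^{8}$ |

**Remark 3.2.** By (2.3), $B_k(S)\sim(k-1)!\,|\log(1-e^{-S})|^{-k}$ as $k\to\infty$. On the other hand, $(M_k/k!)^{1/k}\to1/(2\log2-1)$, see [7]. For $S=1$, the exponential rate accompanying $k!$ thus drops from about $7.04$ to about $2.18$.

*Proof of Theorem 3.1.* *Parts (a) and (c).* Lemma 2.1 with $p_\ell=s_\ell(e^x-1)$ gives $[\varphi-\mathrm{id}]_j\le E_j$ for $1\le j\le k$. Clearly $[\varphi-\mathrm{id}]_0\le S$. We have
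$$Q-x=\sum_\ell s_\ell(e^xw_\ell-1),\qquad w_\ell=\exp(Q_{\ell-1}-x).$$
Each $w_\ell$ has non-negative coefficients and constant term $1$. Hence $(e^xw_\ell)^{(j)}(0)=\sum_i\binom jiw_\ell^{(i)}(0)$ is at least $1$ and non-decreasing in $j$. So $S\le E_1\le\dots\le E_k$, which proves the first inequality.

The flow of $e^x-1$ is determined by $1-e^{-\Phi_t(x)}=e^t(1-e^{-x})$. Near $x=0$, therefore,
$$\Phi_t(x)-x=-\log\big(1-(e^t-1)(e^x-1)\big)=-t+\sum_{n\ge1}\frac{(1-e^{-t})^n}ne^{nx}.\tag{3.1}$$
The $k$th derivative at $0$ is $B_k(t)$. Lemma 2.2(b) yields (c), and also $Q\ll\Phi_{s_L}\circ\cdots\circ\Phi_{s_1}=\Phi_S$. This is the second inequality. The third follows from $n^{k-1}\le n(n+1)\cdots(n+k-2)$ and the binomial series.

*Part (b).* Move the smooth boundary point to $0$. Near $0$, write $\Omega=\{r\le0\}$, where $r$ is smooth and the functional $\lambda=r'(0)$ has norm $1$. By convexity, $R\Omega\subseteq\{\lambda\le0\}$ for all $R$. Choose a unit vector $v$ with $\lambda(v)=1$.

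On the half-space $\{\lambda\le0\}$, the function $e^\lambda-1$ and all its derivatives have norm at most $1$. By Leibniz' rule, $u(x)=\chi(x/T)(e^{\lambda(x)}-1)$ satisfies
$$\|u\|_{C^k}\le1+O(1/T),\qquad\partial_vu\ge-O(1/T)$$
on that half-space. For fixed $T$ and large $R$, the function $\chi(x/T)(e^{Rr(x/R)}-1)$ is well defined on $\mathbb R^d$ and vanishes on $\partial(R\Omega)$. It converges to $u$ in $C^k$ as $R\to\infty$.

A diagonal choice gives functions $u_n$ on dilates $R_n\Omega$, vanishing on the boundary, whose $k$-jets at $0$ converge to that of $e^\lambda-1$. Moreover $\|u_n\|_{C^k}\to1$ and $\partial_vu_n\ge-o(1)$. After dividing by the norm, we may assume $\|u_n\|_{C^k}=1$.

Put $f_\ell=s_\ell u_nv$. For large $n$, the Jacobian determinant $1+s_\ell\partial_vu_n$ of $\mathrm{id}+f_\ell$ is positive. The map sends each chord parallel to $v$ increasingly onto itself, since it fixes the endpoints. Hence it lies in $\mathrm{Diff}_\partial(R_n\Omega)$. All these layers fix $0$ and preserve the direction $v$. Along $\mathbb Rv$, their $k$-jets converge to those of $x+s_\ell(e^x-1)$. Consequently $(\varphi-\mathrm{id})^{(k)}(0)(v,\dots,v)\to E_kv$. ∎

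The factorial growth also occurs without dilation. Let $U_k(S)$ be the supremum of $\|\varphi-\mathrm{id}\|_{C^k}$ over all compositions of layers in $\mathrm{Diff}_\partial([0,1])$ with $\sum s_\ell\le S$, for the usual norm. Put $p_c(x)=e^x-1-cx$.

**Proposition 3.3.** *For $S>0$,*
$$\frac1{\sigma_{p_{1-1/e}}(S)}\le\liminf_k\Big(\frac{U_k(S)}{k!}\Big)^{1/k}\le\limsup_k\Big(\frac{U_k(S)}{k!}\Big)^{1/k}\le\frac1{\sigma_{p_{1/2}}(S)}.$$
*As $S\to0$, both denominators are $\log(1/S)+o(1)$, as is the quantity $|\log(1-e^{-S})|$ in Remark 3.2.*

*Proof.* If $f(0)=f(1)=0$, then $f'$ has mean zero, so $[f]_1\le[f]_2/2$. For $k\ge2$, Lemma 2.1 thus applies with the series $s_\ell p_{1/2}$. Let $\Phi$ be the flow of $p_{1/2}$. Lemma 2.2(a) gives $[\varphi-\mathrm{id}]_j\le j!\,x^{-j}\Phi_S(x)$ for $1\le j\le k$ and $0<x<\sigma_{p_{1/2}}(S)$. This proves the upper bound.

The field $f(x)=p_{1-1/e}(x-1)$ vanishes at $0$ and $1$, and $\|f\|_{C^k}\le1$ for all $k$. Iterate $\mathrm{id}+\frac SLf$ and apply Lemma 2.2(b), (c) at the fixed point $1$. This proves the lower bound. The last claim follows from $p_c(x)\sim e^x$. ∎

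## 4 Estimates in terms of Lipschitz constants

For $A>0$, let $\Gamma_k(A)$ be the least constant such that
$$\|\varphi-\mathrm{id}\|_{C^k}\le\Gamma_k(A)\sum_\ell\|f_\ell\|_{C^k}$$
for all $L$ and all layers in $\mathrm{Diff}_\partial(\Omega)$ with $\sum a_\ell\le A$. Define $\Gamma_k^c(A)$ in the same way for fields with compact support in the interior of $\Omega$. Put $F(x)=\int_0^x\cosh\sqrt t\,dt$.

**Theorem 4.1.** *Let $A>0$.*

(a) *For $k\ge2$ there is a constant $C$, depending only on $k$, $\Omega$ and the norm, such that*
$$e^{kA}\le\Gamma_k^c(A)\le\Gamma_k(A)\le Ce^{kA}.$$

(b) *For the Euclidean norm and every $\Omega$,*
$$\lim_{k\to\infty}\Big(\frac{\Gamma_k^c(A)}{k!}\Big)^{1/k}=\frac1{\log\coth(A/2)}.$$

(c) *For $\Omega=[0,1]$ with the usual norm,*
$$\Big(\frac{\Gamma_k(A)}{k!}\Big)^{1/k}\sim\frac1{\sigma_F(A)}\Big(\frac{4k}{e\log k}\Big)^2\qquad(k\to\infty).$$

On the interval, the best constant is thus $k^{(1+o(1))k}$ for compactly supported fields and $k^{(3+o(1))k}$ for fields which merely vanish at the endpoints.

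The proof of (b) uses the fact that (2.5) nearly holds for Taylor polynomials of high degree.

**Lemma 4.2.** *Use the Euclidean norm. For $D,\eta>0$ there is $k_0$ with the following property. Let $k\ge k_0$, and let $g\colon\mathbb R^d\to\mathbb R^d$ be smooth with $g(0)=0$ and $[g]_1,[g]_k\le1$. Then its Taylor polynomial $P$ of degree $k$ at $0$ satisfies, for $\|x\|,\|y\|\le D$,*
$$\|\operatorname{Im}P(x+iy)\|\le\sinh\|y\|+\eta,\qquad\|\operatorname{Re}P(x+iy)\|\le\|x\|+\cosh\|y\|.$$

*Proof.* Kolmogorov's inequality [6, Chapter 5] states that $|u|,|u^{(n)}|\le1$ on $\mathbb R$ implies $|u^{(i)}|\le K_{n-i}K_n^{-1+i/n}$ for $0\le i\le n$. Here the Favard constants $K_n$ lie in $[1,\pi/2]$ and tend to $4/\pi$. Apply it with $n=k-1$ to $u(t)=\langle w,g'(x+tv)v\rangle$, for unit vectors $v,w$. By Banach's theorem, $[g]_j\le\pi/2$ for $1\le j\le k$. Moreover $[g]_j\le1+o(1)$ for fixed $j$ as $k\to\infty$.

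Suppose there are counterexamples with $k\to\infty$. By Arzelà–Ascoli, a subsequence converges locally uniformly, with all derivatives, to a map $g$ with $g(0)=0$ and $[g]_j\le1$ for all $j\ge1$. The terms of degree $j$ of the Taylor polynomials are bounded by $\frac\pi2(\|x\|+\|y\|)^j/j!$. Hence these polynomials converge to the entire extension of $g$, uniformly on compact subsets of $\mathbb C^d$. This contradicts (2.5). ∎

*Proof of Theorem 4.1.* *The upper bound in (a).* Put $\theta_j=(j-1)/(k-1)$ and $A_\ell=a_1+\dots+a_\ell$. We use the interpolation inequality $\|u\|_{C^i}\le K\|u\|_{C^0}^{1-i/n}\|u\|_{C^n}^{i/n}$ on compact convex sets with interior [12, Theorem A.5]. Applied to $f_\ell'$, it gives
$$[f_\ell]_i\le Ka_\ell^{1-\theta_i}s_\ell^{\theta_i}\le KS^{\theta_i}(a_\ell+s_\ell/S)\qquad(1\le i\le k).$$

We show by induction on $j\le k$ that $[\varphi_\ell]_j\le C_je^{jA_\ell}S^{\theta_j}$ for all $\ell$. For $j=1$ this holds with $C_1=1$. Let $j\ge2$. A partition of $\{1,\dots,j\}$ into $i$ blocks satisfies $\theta_i+\sum_I\theta_{|I|}=\theta_j$. Thus (2.1) gives
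$$[\varphi_\ell]_j\le e^{a_\ell}[\varphi_{\ell-1}]_j+C_j'e^{jA_{\ell-1}}S^{\theta_j}(a_\ell+s_\ell/S).$$
Divide by $e^{A_\ell}$ and sum, using $[\varphi_0]_j=0$:
$$e^{-A_\ell}[\varphi_\ell]_j\le C_j'S^{\theta_j}\sum_{n\le\ell}e^{(j-1)A_{n-1}}(a_n+s_n/S)\le2C_j'S^{\theta_j}e^{(j-1)A_\ell}.$$
In the last step, the terms containing $a_n$ form a lower Riemann sum for $\int_0^{A_\ell}e^{(j-1)t}dt$. This completes the induction.

In particular $[\varphi]_k\le C_ke^{kA}S$. The same result with $k$ replaced by $j$ covers the orders $2\le j<k$. The remaining orders satisfy $[\varphi-\mathrm{id}]_0\le S$ and $[\varphi-\mathrm{id}]_1\le e^{A_L}-1\le e^AS$.

*The lower bounds in (a) and (b).* Let $f_\ell$ be compactly supported fields on $\mathbb R^d$ with $a_\ell<1$ and $\sum a_\ell\le A$. Replace them by $\tau^{-1}f_\ell(\tau(x-x_*))$, where $x_*$ is an interior point of $\Omega$. This multiplies $[f_\ell]_j$ and $[\varphi-\mathrm{id}]_j$ by $\tau^{j-1}$. For large $\tau$, the supports lie inside $\Omega$ and the $k$th derivatives dominate the $C^k$-norms. Therefore
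$$\Gamma_k^c(A)\ge[\varphi]_k\Big/\sum_\ell[f_\ell]_k.\tag{4.1}$$

Choose a functional $\lambda$ and a vector $v$ with $\|\lambda\|=\|v\|=\lambda(v)=1$. Put
$$g(x)=\chi(x/T)\sin(\lambda(x))\,v,\qquad\tilde g(x)=\chi(x/T)\cos(\lambda(x)-k\pi/2)\,v.$$
Both have $C^k$-norm at most $1+O(1/T)$. For $0<A'<A$ and large $L$ and $T$, let $\psi$ be the $L$-fold iterate of $\mathrm{id}+\frac{A'}Lg$. The Lipschitz constants of its fields sum to less than $A$.

On the segment $[0,\pi]v$, the map $\psi$ is an Euler approximation of $\Theta_{A'}$. These approximations converge in a complex neighbourhood of $[0,\pi]$, hence with all derivatives. Letting $T\to\infty$, $L\to\infty$ and $A'\to A$ in (4.1) gives
$$\Gamma_k^c(A)\ge A^{-1}\max_{[0,\pi]}|\Theta_A^{(k)}|.$$
By (2.4), this proves the lower bound in (b).

For (a), note that $\psi(0)=0$ and $\psi'(0)v=\mu v$, where $\mu=(1+A'/L)^L$. Append to $\psi$ the layer with field $\tau^{-3/2}\tilde g(\tau x)$. As $\tau\to\infty$, the Lipschitz constant of this field tends to $0$, and the resulting composition satisfies
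$$\varphi^{(k)}(0)(v,\dots,v)=\tau^{k-3/2}(\mu^kv+o(1)),\qquad\sum_\ell[f_\ell]_k=\tau^{k-3/2}([\tilde g]_k+o(1)).$$
Hence $\Gamma_k^c(A)\ge\mu^k/[\tilde g]_k$. The same three limits give $\Gamma_k^c(A)\ge e^{kA}$.

*The upper bound in (b).* Fix $0<R<\rho(A)$. Choose $\varepsilon>0$ such that $R<\rho(A')$ for $A'=(1+\varepsilon)(A+\varepsilon)$. Put
$$Y=h_{A'}(R),\qquad D=e^{A'}(R+\cosh Y),\qquad\eta=\varepsilon\sinh R,$$
and take $k_0\ge2$ from Lemma 4.2. Extend the fields by zero to $\mathbb R^d$. We claim that
$$[\varphi]_k\le\frac{2D}\varepsilon\,\frac{k!}{R^k}\sum_\ell[f_\ell]_k\qquad(k\ge k_0).\tag{4.2}$$
This inequality is invariant under the rescaling above, so we may assume $\sum[f_\ell]_k=\varepsilon$. The numbers $c_\ell=a_\ell+[f_\ell]_k$ then sum to at most $A+\varepsilon$.

Fix $\xi\in\mathbb R^d$. Let $P_\ell$ be the Taylor polynomial of degree $k$ at $0$ of the map
$$z\mapsto f_\ell(\varphi_{\ell-1}(\xi)+z)-f_\ell(\varphi_{\ell-1}(\xi)).$$
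For a unit vector $v$ and $\zeta\in\mathbb C$ with $|\zeta|\le R$, put $z_0=\zeta v$ and $z_\ell=z_{\ell-1}+P_\ell(z_{\ell-1})$. Then $z_L$ is a polynomial in $\zeta$ whose $k$th coefficient is $\varphi^{(k)}(\xi)(v,\dots,v)/k!$.

Write $X_\ell=\|\operatorname{Re}z_\ell\|+\cosh Y$ and $Y_\ell=\max(R,\|\operatorname{Im}z_\ell\|)$. Note that $Y\le D$. As long as $X_{\ell-1}\le D$ and $Y_{\ell-1}\le Y$, Lemma 4.2 applies to $P_\ell/c_\ell$ and gives
$$X_\ell\le(1+c_\ell)X_{\ell-1},\qquad Y_\ell\le Y_{\ell-1}+(1+\varepsilon)c_\ell\sinh Y_{\ell-1}.$$
By induction and Lemma 2.2(a), we have $X_\ell\le D$ and $Y_\ell\le Y$ for all $\ell$. Thus $\|z_L\|\le2D$. Cauchy's estimate and Banach's theorem give (4.2).

Use (4.2) for the orders between $k_0$ and $k$, and part (a) for the lower orders. This yields $\Gamma_k^c(A)=O(k!R^{-k})$. Now let $R\to\rho(A)$.

Part (c) is proved in Appendix A. ∎

## 5 Networks with trigonometric layers

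For curves, the implementation in [4] uses the fields
$$f_\ell(x)=\sum_{n=1}^Mw_n^\ell\,\frac{\sin(n\pi x)}{n\pi},\qquad\operatorname{Lip}(f_\ell)\le\sum_n|w_n^\ell|.\tag{5.1}$$
The fields for surfaces are trigonometric polynomials as well. For such networks, the higher norms of the layers can be eliminated from the estimate.

**Theorem 5.1.** *Use the Euclidean norm. Let $f_\ell\colon\mathbb R^d\to\mathbb R^d$ be trigonometric polynomials whose frequency vectors have length at most $\nu$. Suppose that their Lipschitz constants on $\mathbb R^d$ sum to at most $A$. Then, for all $k,L\ge1$,*
$$[\varphi-\mathrm{id}]_k\le5\,k!\,\nu^{k-1}\rho(A)^{-k}.$$
*For the networks (5.1) on $[0,1]$, where $\nu=M\pi$, the supremum of the left-hand side is at least $(2-o(1))(k-1)!\,\nu^{k-1}\rho(A)^{-k}$ as $k\to\infty$.*

*Proof.* By rescaling, assume $\nu=1$. Bernstein's inequality [2, Chapter 11] states that $\sup_{\mathbb R}|u'|\le\sup_{\mathbb R}|u|$ for entire $u$ of exponential type at most $1$. Applied along lines and combined with Banach's theorem, it gives $[f_\ell]_j\le a_\ell$ for all $j\ge1$.

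Let $z\in\mathbb C^d$ with $y=\|\operatorname{Im}z\|<\rho$. By (2.5), Lemma 2.2(a) applies to the numbers $\|\operatorname{Im}\varphi_\ell(z)\|$ with $p=\sinh$. Together with (2.2), it yields
$$\|\operatorname{Im}(\varphi(z)-z)\|\le\sum_\ell a_\ell\sinh\|\operatorname{Im}\varphi_{\ell-1}(z)\|\le h_A(y)-y\le\log\frac{\rho+y}{\rho-y}.$$

For $x\in\mathbb R^d$ and real unit vectors $v,w$, the entire function $u(\zeta)=w^T(\varphi-\mathrm{id})(x+\zeta v)$ has real Taylor coefficients $u_k$. Hence
$$|u_k|\rho^k=\frac1\pi\Big|\int_0^{2\pi}\operatorname{Im}u(\rho e^{i\theta})\sin k\theta\,d\theta\Big|\le\frac4\pi\int_0^{\pi/2}\log\frac{1+\sin\theta}{1-\sin\theta}\,d\theta=\frac{16G}\pi<5,$$
where $G=0.9159\ldots$ is Catalan's constant. Banach's theorem gives the upper bound.

For the lower bound, take $f_\ell(x)=\frac AL\sin(\nu x)/\nu$, let $L\to\infty$ and use (2.4). ∎

**Remark 5.2.** By Arzelà–Ascoli, the bound passes to uniform limits. Networks (5.1) with fixed width and bounded total weight $\sum_{\ell,n}|w_n^\ell|$ can therefore converge only to real analytic maps, whatever their depth.

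## 6 Discussion

Theorem 3.1 is exact among bounds which, like (1.1), do not depend on the domain and the norm. For one fixed domain and norm, the optimal constant can be smaller. Proposition 3.3 encloses its growth rate on $[0,1]$ but does not determine it. We have also not closed the gap of order $k$ in Theorem 5.1, and the analogue of Theorem 4.1(c) in higher dimensions remains open.

## 7 Conclusion

We found the optimal form of the composition estimate of [4] and removed its smallness assumption. On a fixed domain, only the Lipschitz constants of the layers need to enter exponentially. For compactly supported layers and for trigonometric layers, the growth of high derivatives is governed by the same radius $\log\coth(A/2)$.

## Appendix A Proof of Theorem 4.1(c)

Let $T_m$ be the Chebyshev polynomial of degree $m$. V. Markov's inequality [13] states that a polynomial $P$ of degree at most $m$ satisfies $[P]_j\le2^jT_m^{(j)}(1)[P]_0$ on $[0,1]$. The formula $T_m^{(j)}(1)=\prod_{i=0}^{j-1}\frac{m^2-i^2}{2i+1}$ gives
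$$T_m\Big(1+\frac t{2m^2}\Big)=\sum_{j=0}^m\frac{t^j}{(2j)!}\prod_{i=0}^{j-1}\Big(1-\frac{i^2}{m^2}\Big).\tag{A.1}$$
As $m\to\infty$, these coefficients increase to those of $\cosh\sqrt t$. Let $F_m$ be the primitive of (A.1) vanishing at $0$. Dominated convergence shows that $\sigma_{F_m}(A)\to\sigma_F(A)$.

*The lower bound.* For odd $m$, put $f(x)=\int_1^xT_m(2u-1)\,du$. Then $f(0)=f(1)=0$ and $\operatorname{Lip}(f)=1$. Since $2^jT_m^{(j)}(1)\le j!\,T_m(3)$, we have $\|f\|_{C^k}\le6^mm!$. Moreover $f(1+x)=F_m(4m^2x)/(4m^2)$.

Iterate $\mathrm{id}+\frac ALf$, differentiate at $1$ and let $L\to\infty$. By Lemma 2.2(b), for $k\geq2$ and $m\ge n$,
$$\Gamma_k(A)\ge\frac{k!\,(4m^2)^{k-1}q_k(A)}{A\,6^m\,m!},$$
where $q_k$ are the coefficients of the flow of $F_n$. Fix $n$ and choose odd $m\sim2k/\log k$. Then $(6^mm!)^{1/k}\to e^2$, and Lemma 2.2(c) gives
$$\Big(\frac{\Gamma_k(A)}{k!}\Big)^{1/k}\ge\frac{1-o(1)}{\sigma_{F_n}(A)}\Big(\frac{4k}{e\log k}\Big)^2.$$
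Now let $n\to\infty$.

*The upper bound.* Let $\Phi$ be the flow of $F$, and fix $0<R<\sigma_F(A)$. Choose $\varepsilon\in(0,1)$ such that $R<\sigma_F(A')$ for $A'=(1+3\varepsilon)(A+\varepsilon)$. Choose an integer $m_0\ge1$ with $4m_0^2\ge\Phi_{A'}(R)$, and let $k\ge m_0+2$.

If $S\le1$, Theorem 3.1 gives $\|\varphi-\mathrm{id}\|_{C^k}\le k!\,e^kS$, which is sufficient. Assume $S>1$. We select an integer $m\in[m_0,k-2]$ and a number $\delta\in(0,1]$ as follows.

- If $S\le\varepsilon^2(k-1)!$, let $\delta=1$, and let $m\ge m_0$ be minimal with $S\le\varepsilon^2(m+1)!$.
- Otherwise let $m=k-2$, and define $\delta$ by $S\delta^{k-1}=\varepsilon^2(k-1)!$.

With $\gamma=\min(\varepsilon^2,1/m_0!)$, both cases give
$$S\delta^{m+1}\le\varepsilon^2(m+1)!,\qquad S\delta^{k-1}\ge\gamma\,m!.\tag{A.2}$$

Put $c_\ell=a_\ell+\varepsilon s_\ell/S$, so that $\sum c_\ell\le A+\varepsilon$. For an interval $[\xi,\xi+\delta]\subseteq[0,1]$, consider $g(t)=f_\ell'(\xi+\delta t)/c_\ell$ on $[0,1]$. Then $|g|\le1$. By (A.2),
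$$|g^{(j)}|\le\delta^jS/\varepsilon\le\varepsilon(m+1)!\qquad(m+1\le j\le k-1).$$
Let $P$ be the Taylor polynomial of $g$ of degree $m$ at $0$. For $j\le m$, Taylor's theorem gives $|(g-P)^{(j)}|\le\varepsilon(m+1)!/(m+1-j)!$. Hence $|(g-P)^{(j)}|\le\varepsilon(m+1)^j$ for all $j\le k-1$, and $|P|\le1+\varepsilon$. Since $\xi$ is arbitrary, Markov's inequality yields
$$\delta^j[f_\ell]_{j+1}\le c_\ell\Big((1+\varepsilon)2^jT_m^{(j)}(1)+\varepsilon(m+1)^j\Big)\qquad(0\le j\le k-1).$$
For $0\le t\le1$, we have $(m+1)t\le2m\sqrt t$. With (A.1), it follows that
$$\sum_{j=0}^{k-1}[f_\ell]_{j+1}\frac{(\delta t)^j}{j!}\le c_\ell\Big((1+\varepsilon)T_m(1+2t)+\varepsilon e^{(m+1)t}\Big)\le(1+3\varepsilon)c_\ell\cosh(2m\sqrt t).$$

Let $p_\ell(x)=\sum_{j=1}^k[f_\ell]_jx^j/j!$ and $\eta=\delta/(4m^2)$. Integrating the last inequality gives
$$p_\ell(\eta X)\le\eta\,(1+3\varepsilon)c_\ell F(X)\qquad(0\le X\le4m^2).$$
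Define $Q_\ell$ as in Lemma 2.1. By induction and Lemma 2.2(a), $Q_\ell(\eta R)/\eta\le\Phi_{A'}(R)\le4m^2$ for all $\ell$. Thus $Q_L(\eta R)\le\delta$, and also $\eta R\le1$. For $1\le j\le k$, Lemma 2.1 and (A.2) now give
$$[\varphi-\mathrm{id}]_j\le\frac{j!\,\delta}{(\eta R)^j}\le k!\,\delta^{1-k}\Big(\frac{4m^2}R\Big)^k\le\frac{S\,k!}\gamma\Big(\frac4R\Big)^k\frac{m^{2k}}{m!}.$$
The order $j=0$ contributes at most $S$.

Finally, put $\beta=k/\log k$. Since $m!\ge\beta^me^{-\beta}$, every $m\geq1$ satisfies
$$\frac{m^{2k}}{m!}\le e^\beta m^{2k}\beta^{-m}\le e^\beta\Big(\frac{2k}{e\log\beta}\Big)^{2k}.$$
Therefore
$$\Big(\frac{\Gamma_k(A)}{k!}\Big)^{1/k}\le\frac{1+o(1)}R\Big(\frac{4k}{e\log k}\Big)^2.$$
Letting $R\to\sigma_F(A)$ gives the assertion. ∎
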